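# The price of the best kernel in pointwise conditional density estimation

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study estimation in $\mathbb L_2$ of a conditional density $f(x,\cdot)$ at a fixed point $x$, against an oracle that chooses the whole kernel in the conditioning variable, and not only a bandwidth. We assume that $f$ lies in a known anisotropic Hölder ball of sufficiently large radius, that the response is bounded, and that the unknown design density is bounded above and below on a cube. Let $a$ and $b$ be the sums of the inverse smoothness indices in the covariate and in the response. For any leading constant larger than one, the smallest possible remainder in an oracle inequality has exact order $\min\{n^{-2/(2+a)^2},\,n^{-1/(2+a+b)}\}$. It is negligible relative to the minimax rate if and only if $b>a+a^2/2$. For kernels of $\mathbb L_1$-norm at most $\Lambda$, we find the optimal remainder up to a factor $\log^3 n$, uniformly in $\Lambda$. For nonnegative kernels, and for the rejection weights of approximate Bayesian computation, it is always negligible.

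## 1. Introduction

### 1.1 Motivation

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Write $\mathrm f_X$ for the density of $X$ and $f(u,\cdot)$ for the density of $Y$ given $X=u$. We estimate $f_x=f(x,\cdot)$ at one point $x$, with risk
$$R(T)=\Big(\mathbb E\int (T(y)-f(x,y))^2dy\Big)^{1/2}.$$
Bertin, Lacour and Rivoirard (2016), henceforth BLR, studied this problem through the estimators
$$\frac1n\sum_{i=1}^n\frac{K^{(1)}_{h'}(x-X_i)}{\mathrm f_X(X_i)}\,K_h(y-Y_i).\tag{1.1}$$
Their benchmark, given in their Proposition 1, is the risk of (1.1) at $x$. For a fixed kernel and known $\mathrm f_X$, their Theorem 1 selects the bandwidths by the method of Goldenshluger and Lepski (2011). It reaches the benchmark up to a factor depending on the kernel, with the bias at $x$ replaced by its supremum near $x$.

The benchmark makes sense for every kernel $K^{(1)}$, and a change of kernel can do much more than a change of bandwidth. It can pool all values of $X$ that give the same law to $Y$, or combine different laws so as to reproduce $f_x$. In approximate Bayesian computation (ABC), the application that motivated BLR, choosing the summary statistic, the distance and the tolerance amounts to choosing a nonnegative $K^{(1)}$. This leads to three questions.

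1. Can the benchmark be reached after it has been minimized over $K^{(1)}$?
2. What is the smallest remainder that must be added to it?
3. How does that remainder depend on $\|K^{(1)}\|_1$?

For unconditional densities and global loss, optimal kernels go back to Watson and Leadbetter (1963). Data-driven rules that compete with families of kernels are given by Devroye and Lugosi (2001) and Rigollet (2006). Optimal remainders for linear and convex aggregation are due to Tsybakov (2003) and Rigollet and Tsybakov (2007). In those problems every observation helps to compare candidates, whereas here none is drawn from $f_x$.

Nguyen, Lacour and Rivoirard (2022) extend bandwidth selection for (1.1) to sparse settings, with a fixed kernel. In ABC, methods for learning summaries or distances are proposed by Fearnhead and Prangle (2012) and Wang and Nott (2026), among others. Izbicki, Lee and Pospisil (2019) compare candidate estimators through a loss computed near $x$.

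The closest theoretical work we know is Blanchard, Fermanian and Marienwald (2024). They estimate a high-dimensional mean by convex combinations of empirical means from several samples, and compete with an oracle that has partial information on which means are close to the target. Like them, we use the fact that distances can be tested below the estimation error. Our benchmark is the exact minimum of the risk over a continuum of weights, which may be signed.

### 1.2 Strategy and contributions

Our assumptions are stated in Section 3: known Hölder parameters, a bounded response, and a design density bounded above and below. For smoothness indices $\alpha_1,\dots,\alpha_{d_1+d_2}$, set
$$a=\sum_{i\le d_1}\frac1{\alpha_i},\qquad b=\sum_{i>d_1}\frac1{\alpha_i},\qquad \nu=\min(a,b),\qquad \gamma=\frac{2\nu}{2+\nu}.$$
The minimax rate found by BLR is $\psi_n=n^{-1/(2+a+b)}$. The pointwise rate for a regression function with the same smoothness in $X$ is $\varepsilon_n=n^{-1/(2+a)}$. For $1\le\Lambda\le\infty$, define
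$$\omega_n(\Lambda)=\max\Big\{\Big(\frac{\Lambda^\gamma}{n}\Big)^{\frac1{2+a+\gamma}},\ \Lambda\varepsilon_n\Big\},\qquad 
\rho_n(\Lambda)=\min\Big\{\omega_n(\Lambda),\ n^{-\frac{2}{(2+a)^2}},\ \psi_n\Big\}.\tag{1.2}$$

We show that $\rho_n(\Lambda)$ is the price of competing with all kernels such that $\|K^{(1)}\|_1\le\Lambda$. The lower bound holds for any leading constant, even under a known uniform design, once the Hölder radius is large enough. The upper bounds hold for any leading constant larger than one and do not use $\mathrm f_X$. They match the lower bound up to a constant for $\Lambda=\infty$, and up to $\log^3n$ otherwise.

To our knowledge, these remainder rates and the threshold $b=a+a^2/2$ are new. Above the threshold, $\rho_n(\infty)^2=n^{-(2/(2+a))^2}$, so the usual regression exponent is squared.

The estimators in the upper bounds serve to show that the lower bound is sharp. They depend on the Hölder parameters and are not computationally efficient.

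### 1.3 Overview and notations

Section 2 defines the benchmark and explains the ideas, and Section 3 gives the assumptions. The lower and upper bounds are in Sections 4 and 5, and their consequences in Section 6. Proofs are in Section 7 and the Appendix.

We take $x=0$, $V=[-\frac12,\frac12]^{d_1}$ and $B=[0,1]^{d_2}$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ refer to $\mathbb L_2$ and $\mathbb L_1$ for Lebesgue measure, and $\|W\|_X^2=\mathbb E\,W(X)^2$. We write $[g]_\lambda=\max(-\lambda,\min(g,\lambda))$. The integer $\lfloor\alpha_i\rfloor$ is the largest one strictly below $\alpha_i$. Constants $c,C$ may change from line to line. They never depend on $n$, $\Lambda$, $f$ or $\mathrm f_X$.

## 2. Methodology

### 2.1 Kernel rules with free weights

Fix a bounded, compactly supported function $K$ on $\mathbb R^{d_2}$ with integral one. Let $\mathcal H_n$ be the set of $h\in(0,1]^{d_2}$ such that each $1/h_i$ is an integer and $\prod_i h_i\ge 1/n$. Put $K_h(y)=K(y_1/h_1,\dots,y_{d_2}/h_{d_2})/\prod_ih_i$. For a bounded measurable function $W$ on $V$, set
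$$\hat f_{W,h}(y)=\frac1n\sum_{i=1}^nW(X_i)K_h(y-Y_i),\qquad f_W(y)=\mathbb E[W(X)f(X,y)].$$

Let $\mathcal W_\Lambda$ be the set of such $W$ with $\mathbb E\,W(X)=1$ and $\mathbb E|W(X)|\le\Lambda$. These weights give exactly the estimators (1.1) with $K^{(1)}$ bounded, $\|K^{(1)}\|_1\le\Lambda$, and window contained in $V$. The set $V$ is fixed here, whereas the neighborhood used by BLR shrinks arbitrarily slowly. The class $\mathcal W_1$ consists of the nonnegative weights, and it contains the *rejection weights* $\mathbf 1_E/\mathbb P(X\in E)$.

Our benchmark is
$$\mathcal O_\Lambda=\inf_{W\in\mathcal W_\Lambda,\ h\in\mathcal H_n}R(\hat f_{W,h}).$$
It is convenient to work with
$$\mathcal R(W,h)=\Big(\|K_h*f_W-f_x\|^2+\frac{\|W\|_X^2\|K_h\|^2}{n}\Big)^{1/2}.$$
The bias-variance decomposition gives $R(\hat f_{W,h})^2=\mathcal R(W,h)^2-\|K_h*f_W\|^2/n$. Hence
$$R(\hat f_{W,h})\le\mathcal R(W,h)\le(1+n^{-1/2})R(\hat f_{W,h})+n^{-1/2}\|f_x\|.\tag{2.1}$$

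### 2.2 Discussion

Informally, the observations near $x$ can determine $N$ coordinates of $f_x$ with total error $(N/n)^{1/(2+a)}$. The question is how far the rest of the sample can reduce $N$. There are two obstructions.

First, the laws $f(u,\cdot)$ away from $x$ may form a dictionary with many different mixtures. Even when the dictionary is known, only the data near $x$ tell us which mixture is $f_x$. The exponent $\gamma$ measures the entropy of this set of mixtures.

Second, a faint copy of the relevant part of $f_x$ may be spread over many small cells, with an unknown sign on each. The oracle aligns the signs and amplifies the copy. The statistician cannot learn it, for the same reason that a weak spike in a random matrix cannot be located (Baik, Ben Arous and Péché, 2005). The copy can have amplitude $\varepsilon_n$ and up to $n^{a/(2+a)}$ coordinates. This explains the terms $\Lambda\varepsilon_n$ and $n^{-2/(2+a)^2}$.

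## 3. Assumptions

Fix $\boldsymbol\alpha\in(0,\infty)^{d_1+d_2}$, $L\ge1$ and $\delta\in(0,1]$.

- **$(H_1)$** On $V\times\mathbb R^{d_2}$, for each coordinate $i$, the derivatives $\partial_i^jf$ with $0\le j\le\lfloor\alpha_i\rfloor$ are bounded by $L$. The last of them is Hölder in that coordinate, with exponent $\alpha_i-\lfloor\alpha_i\rfloor$ and constant $L$.
- **$(H_2)$** For every $u\in V$, $f(u,\cdot)$ is a probability density supported in $B$.
- **$(H_3)$** $X$ takes its values in $V$, and $\delta\le \mathrm f_X\le1/\delta$ on $V$.

Let $\mathcal F$ be the class of functions satisfying $(H_1)$ and $(H_2)$. Condition $(H_1)$ is the anisotropic Hölder condition used by BLR. For $f\in\mathcal F$ we have $\|f(u,\cdot)\|^2\le L$.

## 4. Lower bound

**Theorem 1.** *Let $X$ be uniform on $V$, and let $L\ge L_0$, where $L_0$ depends only on $\boldsymbol\alpha$, $K$ and the dimensions. For every $\kappa\ge1$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $\Lambda\in[1,\infty]$,*
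$$\inf_T\ \sup_{f\in\mathcal F}\ \{R(T)-\kappa\,\mathcal O_\Lambda\}\ \ge\ c\,\rho_n(\Lambda).$$
*The infimum is over all estimators. For $\Lambda=1$, the bound remains true if the oracle is restricted to rejection weights.*

A minimax lower bound does not imply Theorem 1. We need conditional densities that are hard for every estimator and, at the same time, easy for some kernel rule.

## 5. Oracle inequalities

### 5.1 Arbitrary kernels

For each $h$ we build a linear space of dimension $O(n^{a/(2+a)})$. It is spanned by kernel estimators with piecewise polynomial weights and by the leading singular functions of convolution with $K_h$. Observations near $x$ then choose a point in one of these spaces.

**Theorem 2.** *Let $\kappa>1$. There are an estimator $T$ and a constant $C$, depending on $\kappa,\boldsymbol\alpha,L,\delta,K$, such that under $(H_1)$–$(H_3)$, for all $n\ge2$,*
$$R(T)\le\kappa\,\mathcal O_\infty+C\min\{n^{-2/(2+a)^2},\ \psi_n\}.$$

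### 5.2 Kernels with bounded $\mathbb L_1$-norm

Here we first test which weights give nearly the same expectation, and keep representatives of small variance. The final choice is made among the representatives.

**Theorem 3.** *Let $\kappa>1$ and $1\le\Lambda<\infty$. There is an estimator $T$, depending on $\Lambda,\kappa,\boldsymbol\alpha,L,\delta,K$, such that under $(H_1)$–$(H_3)$, for all $n\ge2$,*
$$R(T)\le\kappa\,\mathcal O_\Lambda+C\rho_n(\Lambda)\log^3n.$$
*The constant $C$ does not depend on $\Lambda$.*

In both theorems the benchmark is the exact risk at $x$, with no supremum of the bias over a neighborhood.

## 6. Rates of convergence

Define the optimal remainder by
$$\mathcal E_n(\Lambda)=\inf_T\sup_{f,\mathrm f_X}\{R(T)-\kappa\,\mathcal O_\Lambda\},$$
where the supremum is taken under $(H_1)$–$(H_3)$.

**Corollary 1.** *Let $\kappa>1$ and $L\ge L_0$. The following hold as $n\to\infty$.*

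1. *$\mathcal E_n(\infty)\asymp\min\{n^{-2/(2+a)^2},\psi_n\}$. In particular, $\mathcal E_n(\infty)=o(\psi_n)$ if and only if $b>a+a^2/2$.*
2. *For fixed finite $\Lambda$, and also for rejection weights, the optimal remainder is $n^{-1/(2+a+\gamma)}$ up to a factor of order $\log^3n$. It is always $o(\psi_n)$.*
3. *If $b\le a+a^2/2$ and $p\ge0$, then $\mathcal E_n(n^p)=o(\psi_n)$ if and only if $p<b/\{(2+a)(2+a+b)\}$.*

*Proof.* Apply Theorems 1–3, noting that $(2+a)^2/2=2+a+(a+a^2/2)$ and $\gamma<\min(a,b)$. For the third statement, the two terms of $\omega_n(n^p)$ cross at $p=\gamma/(2+a)^2$. This is smaller than the stated threshold, because $\gamma\le 2b/(2+b)$. At the threshold, $n^p\varepsilon_n=\psi_n$. ∎

For isotropic smoothness $\alpha$, the condition in the first statement reads $d_2>d_1+d_1^2/(2\alpha)$. The table gives some rates for $\alpha=1$, without logarithmic factors.

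| $(d_1,d_2)$ | Minimax rate | Remainder, all kernels | Remainder, nonnegative kernels |
|---|---|---|---|
| $(1,1)$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-3/11}$ |
| $(1,3)$ | $n^{-1/6}$ | $n^{-2/9}$ | $n^{-3/11}$ |
| $(2,6)$ | $n^{-1/10}$ | $n^{-1/8}$ | $n^{-1/5}$ |

The stronger benchmark yields faster rates when $f$ has hidden structure. Suppose that a fixed $f\in\mathcal F$ is a finite mixture $\sum_j\pi_j(u)g_j(y)$, with continuous $\pi_j$ summing to one. Let $W$ represent evaluation at $x$ on the span of the $\pi_j$, for the norm $\|\cdot\|_X$. Then $\mathbb E\,W(X)=1$, $f_W=f_x$, and $W$ does not depend on $n$.

If $K$ is a product kernel of sufficiently high order, it follows that $\mathcal O_{\log n}=O(n^{-1/(2+b)})$. Theorem 3 with $\Lambda=\log n$ then gives
$$R(T)=O\big(n^{-1/(2+b)}+n^{-1/(2+a+\gamma)}\log^4n\big).$$
This is polynomially faster than $\psi_n$, although the estimator makes no use of the mixture form.

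## 7. Proofs

We first state five lemmas, which are needed only for the upper bounds. The first combines Talagrand's inequality (see Bousquet, 2002) and Bernstein's inequality. The others are proved in the Appendix.

**Lemma 1.** *Consider a countable class of functions bounded by $\beta$, with second moments at most $\sigma^2$. Let $Z$ be the supremum of their absolute centered empirical means over $k$ i.i.d. observations. For $z>0$, with probability at least $1-e^{-z}$,*
$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{z/k}+\beta z/k\big).$$
*For a single function, the bound holds without $2\,\mathbb EZ$, with probability at least $1-2e^{-z}$.*

For an integer $M\ge1$, cut the $i$-th side of $V$ into $\lceil M^{1/(a\alpha_i)}\rceil$ equal parts. This gives between $M$ and $2^{d_1}M$ congruent boxes, which we call the *$M$-partition*. Let $E_M$ be the space of functions that are, on each box, polynomials of degree at most $\lfloor\alpha_i\rfloor$ in $u_i$. We partition other cubes in the same way, using $b$ in place of $a$ in the response variable.

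**Lemma 2.** *There is a linear interpolation operator $\mathcal I_M$ onto $E_M$, using $O(M)$ nodes, such that $\|\varphi-\mathcal I_M\varphi\|_\infty\le CM^{-1/a}$ for every $\varphi$ on $V$ satisfying $(H_1)$ in the covariate. The same holds on $B$, with $b$ in place of $a$.*

**Lemma 3.** *Let $N\ge\max(1,\log k)$. Let $\mathcal S$ be a union of at most $e^N$ linear subspaces of $\mathbb L_2(\mathbb R^{d_2})$, each of dimension at most $N$. There is an estimator $T$ based on $k$ observations such that*
$$R(T)\le\operatorname{dist}(f_x,\mathcal S)+C(N/k)^{1/(2+a)}.$$

**Lemma 4.** *Let $\mathbb E|v(X)|\le1$, $\|v\|_\infty\le\beta$ and $\lambda\ge L\|K\|_1$. Let $\hat f^{(1)}_{v,h}$ and $\hat f^{(2)}_{v,h}$ be computed on independent samples of size $k$. Set $g=K_h*f_v$ and*
$$\hat q(v)=\big\langle[\hat f^{(1)}_{v,h}]_{2\lambda},\ \hat f^{(2)}_{v,h}\big\rangle.$$
*For $z\ge1$, with probability at least $1-5e^{-z}$,*
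$$\big|\hat q(v)-\|g\|^2\big|\le\frac12\|g\|^2+C\Big(\frac{\|v\|_X^2\|K_h\|^2}{\lambda k}+\frac{\lambda\beta z}{k}\Big).$$

**Lemma 5.** *For $f\in\mathcal F$ and $0<\eta\le1/2$, the set $\{f_v:\mathbb E|v(X)|\le1\}$ can be covered by $\exp\{C\eta^{-\gamma}\log(1/\eta)\}$ balls of radius $\eta$ in $\mathbb L_2$.*

### 7.1 Proof of Theorem 1

We construct priors on $\mathcal F$ under which the average risk of any estimator exceeds $\kappa$ times the average oracle risk by at least $c\rho_n(\Lambda)$. Constants $c,C$ in this proof do not depend on $\kappa$, nor on two parameters $A\ge1$ and $\mu\in(0,1)$ chosen at the end. Statements for large $n$ hold for fixed $A,\mu$, uniformly in $\Lambda$.

The two terms of $\omega_n(\Lambda)$ are equal at $\Lambda_n=n^{\gamma/(2+a)^2}$. We distinguish two cases.

- **Case I: $\Lambda\ge\Lambda_n$.** Put $\rho=\rho_n(\Lambda)=\min\{\Lambda\varepsilon_n,n^{-2/(2+a)^2},\psi_n\}$.
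- **Case II: $\Lambda<\Lambda_n$.** Put $\rho=(\Lambda^\gamma/n)^{1/(2+a+\gamma)}\ge\rho_n(\Lambda)$.

Let $N=n\rho^{2+a}$. In Case II, the relations $\rho\ge\Lambda\varepsilon_n$ and $1/\gamma=1/2+1/\nu$ give
$$N=(\Lambda/\rho)^\gamma,\qquad\Lambda^{2+a}\le N,\qquad\rho=\Lambda N^{-1/2}N^{-1/\nu}\le N^{-1/\nu}.\tag{7.1}$$
Therefore, in both cases,
$$\rho\le N^{-1/b},\qquad n^{\gamma/(2+a+\gamma)}\le N\le n^{b/(2+a+b)}.\tag{7.2}$$

#### 7.1.1 Common construction

Each case will specify integers $M$ and $D$, with $\mu^3N/2\le D\le N$ for large $n$, and an amplitude $\Delta\le\rho$. Choose $h$ by
$$1/h_i=\lceil AD^{1/(b\alpha_{d_1+i})}\rceil.$$
Then $\|K_h\|^2\le CA^{d_2}D$. By (7.2), for large $n$ we have $h\in\mathcal H_n$ and $\max_ih_i\le n^{-\tau}$, where $\tau>0$ depends only on $\boldsymbol\alpha$ and the dimensions.

*Baseline.* Since $K$ may have low order, we choose a baseline that offsets its smoothing bias. Let $B_0=[\frac14,\frac34]^{d_2}$. Take a smooth $\zeta\ge0$, positive on $B_0$ and compactly supported in the interior of $B$. Take a smooth density $\tilde g$ supported in $B$ and positive in its interior. With $J=\lceil2/\tau\rceil$, set
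$$g_0=\frac{\zeta^J}{\int\zeta^J},\qquad g_1=\frac{K_h*g_0+\tilde g/n}{1+1/n}.$$

On the support of $K_h(y-\cdot)$, the function $\zeta$ differs from $\zeta(y)$ by at most $Cn^{-\tau}$. If $\zeta(y)\ge C'n^{-\tau}$ with $C'$ large enough, then $K_h*g_0(y)\ge g_0(y)/2$. Otherwise $|K_h*g_0(y)|\le Cn^{-2}$. Moreover, $\tilde g\ge c$ on the support of $K_h*g_0$ for large $n$.

Thus, for large $n$, $g_1$ is a density supported in $B$, both $g_0$ and $g_1$ are at least $c$ on $B_0$, and $\|K_h*g_0-g_1\|\le C/n$. Each derivative of $g_1$ is bounded uniformly in $n$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-\frac14,\frac14]$, with $\chi(0)=1$. The baseline is
$$g(u,y)=\chi(u_1)g_1(y)+(1-\chi(u_1))g_0(y).$$
It equals $g_1$ at $u=x$, and $g_0$ on $U=[\frac14,\frac12]^{d_1}$.

*Perturbations.* Fix a smooth function compactly supported in $(0,1)$, with integral zero and supremum norm one. Rescale its tensor powers to $M$ boxes of the $M$-partition of $U$, and to $D$ boxes of the $D$-partition of $B_0$. This gives functions $\phi_1,\dots,\phi_M$ and $e_1,\dots,e_D$ with zero integrals. Within each family the supports are disjoint and the norms are equal, with
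$$\|\phi_j\|^2\asymp\|\phi_j\|_1\asymp1/M,\qquad\|e_k\|^2\asymp1/D.$$

Let $\phi_0(u)=\prod_i\chi(u_i\Delta^{-1/\alpha_i})$. It vanishes on $U$ and satisfies $\|\phi_0\|^2\le\Delta^a$. For $\theta\in\{-1,1\}^D$, put $s_\theta=\sum_k\theta_ke_k$. We use functions of the form
$$f(u,y)=g(u,y)+t\sum_{j,k}G_{jk}\phi_j(u)e_k(y)+\Delta\phi_0(u)s_\theta(y),\tag{7.3}$$
where
$$|G_{jk}|\le1,\qquad 0<t\le\min(M^{-1/a},D^{-1/b}).\tag{7.4}$$

By (7.2), also $\Delta\le D^{-1/b}$. So the amplitude of each bump is at most a constant times its $i$-th side length raised to the power $\alpha_i$. This gives $(H_1)$ with a constant $L_0$ independent of $A$ and $\mu$. The perturbations integrate to zero in $y$, are supported in $B_0$, and tend uniformly to zero. Hence, for large $n$, $f\in\mathcal F$ and $f\ge c$ on $V\times B_0$. The target is $f_x=g_1+\Delta s_\theta$.

*Oracle risk.* The derivative of $s_\theta$ in $y_i$ is bounded by $CD^{1/(b\alpha_{d_1+i})}$, so $\|K_h*s_\theta-s_\theta\|\le C/A$. By (2.1) and Young's inequality, every $W\in\mathcal W_\Lambda$ gives
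$$\mathcal O_\Lambda\le C\Big(\frac1n+\frac\Delta A+\|f_W-g_0-\Delta s_\theta\|+A^{d_2/2}\|W\|\sqrt{D/n}\Big).\tag{7.5}$$

*Risk of an arbitrary estimator.* Let $\theta$ be uniform; the matrix $G$ may also be random. Write $\mathbf E$ for the prior expectation and $\mathbb P_\theta$ for the law of the sample given $\theta$. We claim that, for any law $\mathbb Q$ not depending on $\theta$,
$$\max_\theta\mathrm{KL}(\mathbb P_\theta,\mathbb Q)\le D/4\quad\Longrightarrow\quad\mathbf E\,R(T)\ge c_1\Delta\ \text{ for every }T.\tag{7.6}$$

Let $m_k$ be the posterior mean of $\theta_k$, and let $I$ denote mutual information. Pinsker's inequality and the independence of the $\theta_k$ give, under the joint law,
$$\frac12\sum_k\mathbb E\,m_k^2\le\sum_kI(\theta_k;\text{sample})\le I(\theta;\text{sample})\le D/4.$$
Any estimator of $\theta_k$ errs with probability at least $(1-\mathbb E|m_k|)/2$. Hence the proportion $F$ of wrong signs has expectation at least $(1-2^{-1/2})/2$. Apply this to the signs of $\langle T-g_1,e_k\rangle$. Bessel's inequality gives $\|T-f_x\|\ge c\Delta\sqrt F\ge c\Delta F$, which proves (7.6).

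#### 7.1.2 Case I: a hidden copy of the target

Let $M$, $m$ and $D$ be the integer parts of $n^{a/(2+a)}$, $N$ and $\mu^3m$, respectively. Put
$$t=\mu\sqrt{M/n},\qquad\Delta=\mu^2\rho.$$
Since $\rho\le n^{-2/(2+a)^2}$, we have $m\le M$. Also $\mu\varepsilon_n/2\le t\le\varepsilon_n\le\min(M^{-1/a},\rho)$, so $t$ satisfies (7.4).

Draw independent uniform signs $\sigma_1,\dots,\sigma_m$, independently of $\theta$. Set $G_{jk}=\sigma_j\theta_k$ for $j\le m$, and $G_{jk}=0$ otherwise.

Let $\mathbb Q$ be the law of the sample under $g$. We bound the divergence by the second moment method for mixtures (see Ingster and Suslina, 2003). Given $\theta$ and the design, the groups of responses belonging to different boxes are independent, and they are independent of the remaining responses. For box $j\le m$, the conditional $\chi^2$-divergence from $\mathbb Q$ satisfies
$$1+\chi_j^2=\frac12\prod_{i=1}^n(1+z_j(X_i))+\frac12\prod_{i=1}^n(1-z_j(X_i)),\qquad z_j(u)=t^2\phi_j(u)^2\int_{B_0}\frac{s_\theta^2}{g_0}.$$
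We have $n\,\mathbb Ez_j(X)\le Cnt^2/M=C\mu^2$. By Jensen's inequality, box $j$ contributes at most
$$\log\mathbb E(1+\chi_j^2)\le\log\cosh\big(n\,\mathbb Ez_j(X)\big)\le C\mu^4$$
to the Kullback divergence. The bump at $x$ contributes at most $Cn\Delta^{2+a}\le C\mu^4N$. Therefore
$$\mathrm{KL}(\mathbb P_\theta,\mathbb Q)\le C\mu^4N\le C\mu D,$$
and (7.6) applies when $\mu$ is small.

The oracle knows the signs and can take
$$W=\frac{\mathbf 1_U}{|U|}+\frac{\Delta}{t\,m\|\phi_1\|^2}\sum_{j\le m}\sigma_j\phi_j.$$
Then $\int W=1$ and $f_W=g_0+\Delta s_\theta$. Since $\rho\le\Lambda\varepsilon_n$ and $\Lambda\ge2$ for large $n$,
$$\|W\|_1\le1+C\Delta/t\le1+C\mu\rho/\varepsilon_n\le\Lambda$$
for small $\mu$. Finally,
$$\|W\|^2\frac Dn\le\frac{CD}n+\frac{C\Delta^2MD}{t^2mn}\le C\rho^{2+a}+C\mu\Delta^2.$$
So (7.5) yields
$$\mathbf E\,\mathcal O_\Lambda\le C\Delta\big(A^{-1}+A^{d_2/2}\sqrt\mu\big)+o(\Delta).\tag{7.7}$$

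#### 7.1.3 Case II: a known dictionary

Let $M=D$ be the power of two in $(N/2,N]$, and put
$$t=D^{-1/\nu},\qquad\Delta=\mu\rho.$$
Let $G$ be the Sylvester–Hadamard matrix of order $D$. It is symmetric, has entries $\pm1$, and satisfies $G^2=D\,\mathrm{Id}$. Condition (7.4) holds.

Take for $\mathbb Q$ the law given by (7.3) without its last term. Then $\mathrm{KL}(\mathbb P_\theta,\mathbb Q)\le Cn\Delta^{2+a}\le C\mu^2D$, so (7.6) applies for small $\mu$.

Set $z=G\theta/\sqrt D$ and $\bar z_j=z_j\mathbf 1\{|z_j|\le\mu^{-1/2}\}$. Since $\mathbf Ez_j^4\le3$, we have $\mathbf E(z_j-\bar z_j)^2\le3\mu$. The oracle takes
$$W=\frac{\mathbf 1_U}{|U|}+\frac{\Delta}{t\sqrt D\,\|\phi_1\|^2}\sum_j\bar z_j\phi_j,$$
which has integral one. By (7.1), the second term is bounded in absolute value by
$$C\sqrt\mu\,\rho D^{1/\gamma}\le C\sqrt\mu\,\Lambda\le\Lambda/2$$
for small $\mu$. If $\Lambda\le2$, then $W\ge0$. If $\Lambda>2$, then $\|W\|_1\le1+\Lambda/2\le\Lambda$. In either case $W\in\mathcal W_\Lambda$ and $\|W\|\le C\Lambda$.

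We have $f_W=g_0+\Delta\sum_k(G\bar z/\sqrt D)_ke_k$. The matrix $G/\sqrt D$ is orthogonal and sends $z$ to $\theta$. Hence
$$\mathbf E\|f_W-g_0-\Delta s_\theta\|^2=\Delta^2\|e_1\|^2\sum_j\mathbf E(z_j-\bar z_j)^2\le C\mu\Delta^2.$$
By (7.1) again,
$$\|W\|^2D/n\le C\rho^2\Lambda^2\rho^a\le C\rho^2N^{2/(2+a)-1}=o(\Delta^2).$$
Thus (7.7) holds in this case too.

When $\Lambda=1$, we have $0\le W\le2/|U|$. Lyapunov's convexity theorem gives a Borel set $E\subset U$ such that $2\mathbf 1_E/|U|$ and $W$ have the same integrals against $1,\phi_1,\dots,\phi_D$. Then $|E|=|U|/2$. The rejection weight $\mathbf 1_E/|E|$ has bounded norm and gives the same $f_W$, so (7.7) holds for the rejection oracle.

#### 7.1.4 Conclusion

Choose $A$ large, then $\mu$ small, then $n$ large, so that the right side of (7.7) is at most $c_1\Delta/(2\kappa)$. By (7.6), every estimator satisfies
$$\sup_{f\in\mathcal F}\{R(T)-\kappa\mathcal O_\Lambda\}\ge\mathbf E\,R(T)-\kappa\,\mathbf E\,\mathcal O_\Lambda\ge\frac{c_1\Delta}2\ge\frac{c_1\mu^2}{2}\rho_n(\Lambda).\qquad∎$$

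### 7.2 Proofs of the oracle inequalities

It suffices to treat large $n$, since $T=0$ has risk at most $\sqrt L$. Fix a small $\epsilon\in(0,1/4)$; constants may now depend on it. Set aside three subsamples, numbered 1, 2 and 3, each of size $k$, the integer part of $\epsilon n$. The remaining observations form subsample 0. A superscript indicates the subsample used. For deterministic $w$,
$$\mathbb E\|\hat f^{(0)}_{w,h}-K_h*f_w\|^2\le\frac{\|w\|_X^2\|K_h\|^2}{(1-3\epsilon)n}.\tag{7.8}$$

In each proof we build a set $\mathcal S$ without subsample 3, and then apply Lemma 3 to subsample 3. Conditioning and Minkowski's inequality give
$$R(T)\le\big(\mathbb E\operatorname{dist}^2(f_x,\mathcal S)\big)^{1/2}+C(N/n)^{1/(2+a)}.\tag{7.9}$$

Let $\Pi$ be the orthogonal projection onto $E_M$ for $\|\cdot\|_X$. It is used only in the analysis. Since $W-\Pi W$ is orthogonal to $\mathcal I_Mf(\cdot,y)$ for each $y$, Lemma 2 gives
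$$\|f_{W-\Pi W}\|\le CM^{-1/a}\,\mathbb E|(W-\Pi W)(X)|\le CM^{-1/a}\|W\|_X.\tag{7.10}$$

#### 7.2.1 Proof of Theorem 2

First take for $\mathcal S$ the piecewise polynomials on $B$ given by Lemma 2, with dimension of order $n^{b/(2+a+b)}$. Then (7.9) gives $R(T)\le C\psi_n$. It remains to construct an estimator with remainder $n^{-2/(2+a)^2}$.

Let $N_0=\lceil n^{a/(2+a)}\rceil$. Choose $M$ of order $N_0$, large enough that the factor $CM^{-1/a}$ in (7.10) is at most $\epsilon\sqrt{N_0/n}$.

Convolution with $K_h$, as an operator from $\mathbb L_2(B)$ to $\mathbb L_2(\mathbb R^{d_2})$, has Hilbert–Schmidt norm $\|K_h\|$. Let $Z_h$ be spanned by its first $N_0$ left singular functions. For $\varphi\in\mathbb L_2(B)$,
$$\operatorname{dist}(K_h*\varphi,Z_h)\le N_0^{-1/2}\|K_h\|\,\|\varphi\|.$$
Together with (7.10), this gives, for every $W$,
$$\operatorname{dist}(K_h*f_{W-\Pi W},Z_h)\le\epsilon\,\|W\|_X\|K_h\|/\sqrt n\le\epsilon\,\mathcal R(W,h).$$

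Define
$$\mathcal S=\bigcup_{h\in\mathcal H_n}\Big(Z_h+\{\hat f^{(0)}_{w,h}:w\in E_M\}\Big).$$
This is a union of at most $n^{d_2}$ spaces of dimension $O(N_0)$, and its construction does not involve $\mathrm f_X$. For every $W$ and $h$,
$$\operatorname{dist}(f_x,\mathcal S)\le\big\|\hat f^{(0)}_{\Pi W,h}+K_h*f_{W-\Pi W}-f_x\big\|+\epsilon\,\mathcal R(W,h).$$
The function inside the norm has expectation $K_h*f_W-f_x$. Its variance is bounded by (7.8), with $\|\Pi W\|_X\le\|W\|_X$. So (7.9), with $N=CN_0$, yields
$$R(T)\le\big((1-3\epsilon)^{-1/2}+\epsilon\big)\mathcal R(W,h)+Cn^{-2/(2+a)^2}.$$
Choose $\epsilon$ small, use (2.1), and take the infimum over $W$ and $h$. ∎

#### 7.2.2 Proof of Theorem 3

Write $\omega=\omega_n(\Lambda)$. If $\omega\ge\rho_n(\infty)$, Theorem 2 applies, because $\mathcal O_\infty\le\mathcal O_\Lambda$. So assume $\omega=\rho_n(\Lambda)\le1$, which implies $\Lambda\le n$. Take $M=\lceil n^{a/(2+a)}\rceil$. Then $M^{-1/a}\le\varepsilon_n$ and $M/n\le2\varepsilon_n^2$.

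*Step 1: a finite set of weights.* Let $W\in\mathcal W_\Lambda$, and let $Q$ be a box of the $M$-partition. Equivalence of norms on polynomials and $(H_3)$ give
$$\frac cM\sup_Q|\Pi W|^2\le\mathbb E[(\Pi W)^2\mathbf 1_Q]=\mathbb E[W\,\Pi W\,\mathbf 1_Q]\le\sup_Q|\Pi W|\ \mathbb E[|W|\mathbf 1_Q],$$
all functions being evaluated at $X$. Hence $\sum_Q\sup_Q|\Pi W|\le CM\Lambda$ and $\mathbb E|\Pi W(X)|\le C\Lambda$.

Let $\mathcal G$ be the finite set of $w\in E_M$ with $\sum_Q\sup_Q|w|\le C_1M\Lambda$ whose coefficients, in the rescaled monomial basis of each box, are multiples of $1/n$. For $C_1$ large enough, rounding the coefficients of $\Pi W$ gives $w\in\mathcal G$ with $\|w-\Pi W\|_\infty\le C/n$. By the first inequality in (7.10) and the bound $\|K_h\|\le C\sqrt n$,
$$\mathcal R(w,h)\le\mathcal R(W,h)+C\Lambda\varepsilon_n.\tag{7.11}$$

*Step 2: decomposition by size.* For $w\in\mathcal G$, rank the boxes by decreasing $\sup_Q|w|$, breaking ties in a fixed way. Let $w_l$ be the restriction of $w$ to the boxes with ranks in $[2^l,2^{l+1})$. Then $w=\sum_lw_l$, with $O(\log n)$ terms, and
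$$\|w_l\|_\infty\le C_1\Lambda M2^{-l},\qquad\mathbb E|w_l(X)|\le C\Lambda,\qquad\|w_l\|_X\le\|w\|_X.$$
The function $w_l$ has $O(2^l)$ nonzero coefficients, each with $n^{O(1)}$ possible positions and values. So it takes at most $\exp(C2^l\log n)$ values as $w$ ranges over $\mathcal G$.

*Step 3: estimating distances.* Choose $C_2$ so that $v=(w_l-w_l')/(C_2\Lambda)$ always satisfies $\mathbb E|v(X)|\le1$. For each $h$, define
$$d_l(w,w')=\|K_h*f_{w_l-w_l'}\|,\qquad\hat q_l(w,w')=(C_2\Lambda)^2\,\hat q(v),$$
where $\hat q$ is the statistic of Lemma 4 with $\lambda=\log^3n$. Apply that lemma with $\beta=CM2^{-l}$ and $z=C'2^l\log n$, for $C'$ large. The powers of two cancel in $\beta z$. By a union bound, with probability at least $1-C/n$, for all $h,l,w,w'$,
$$|\hat q_l-d_l^2|\le\frac12d_l^2+C\Big(\frac{(\|w\|_X+\|w'\|_X)^2\|K_h\|^2}{n\log^3n}+\Lambda^2\varepsilon_n^2\log^4n\Big).\tag{7.12}$$

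Let $\|\cdot\|_{\rm emp}$ be the empirical $\mathbb L_2$-norm on subsample 1. On each box, $M$ times the population Gram matrix of the rescaled monomials has eigenvalues between $c$ and $C$. Apply Bernstein's inequality to the entries of the empirical matrices. Outside an event of probability $CMe^{-cn/M}$,
$$(1-\epsilon)\|w\|_X^2\le\|w\|_{\rm emp}^2\le(1+\epsilon)\|w\|_X^2\quad\text{for all }w\in E_M.\tag{7.13}$$

Let $\Omega$ be the event on which (7.12) and (7.13) hold. For a sufficiently large $C_3\ge1$, put
$$\tau(w)=C_3\Big(\frac{\|w\|_{\rm emp}\|K_h\|}{\sqrt{n\log^3n}}+\omega\log^2n\Big).$$
On $\Omega$, whenever $\|w'\|_{\rm emp}\le\|w\|_{\rm emp}$, we have $|\hat q_l-d_l^2|\le d_l^2/2+\tau(w)^2$.

*Step 4: choosing representatives.* For each $h$, go through $\mathcal G$ in order of nondecreasing empirical norm. Discard $w$ if a previously retained $w'$ satisfies $\max_l\hat q_l(w,w')\le3\tau(w)^2$. Otherwise retain it. On $\Omega$, two properties follow.

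- (i) For each $w\in\mathcal G$ there is a retained $w'$ with $\|w'\|_{\rm emp}\le\|w\|_{\rm emp}$ and $d_l(w,w')^2\le8\tau(w)^2$ for all $l$.
- (ii) Two distinct retained weights satisfy $d_l(w,w')>\omega$ for some $l$. For that $l$, $\|f_{w_l}-f_{w'_l}\|>\omega/\|K\|_1$.

By Lemma 5, all the functions $f_{w_l}$ can be covered by $\exp\{C(\Lambda/\omega)^\gamma\log n\}$ balls of radius $\omega/(2\|K\|_1)$. Assign to each retained weight one such ball for each $l$. By (ii), distinct weights receive distinct sequences of balls. The definition of $\omega$ gives $(\Lambda/\omega)^\gamma\le n\omega^{2+a}$. So, on $\Omega$, at most $e^N$ pairs $(w',h)$ are retained, where
$$N=Cn\omega^{2+a}\log^2n.$$
Let $\mathcal S$ be the union of the spans of the corresponding estimators $\hat f^{(0)}_{w',h}$. If more than $e^N$ pairs are retained, set $\mathcal S=\{0\}$.

*Step 5: the risk.* Fix $W\in\mathcal W_\Lambda$ and $h$. Take $w$ as in (7.11) and, on $\Omega$, take $w'$ as in (i). Summing the $d_l$ and using (7.13), we obtain
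$$\mathcal R(w',h)\le\Big(\sqrt{\frac{1+\epsilon}{1-\epsilon}}+\frac C{\sqrt{\log n}}\Big)\mathcal R(w,h)+C\omega\log^3n.$$
The weight $w'$ and the event $\Omega$ are independent of subsample 0, so (7.8) applies conditionally. Outside $\Omega$, we use $\operatorname{dist}(f_x,\mathcal S)\le\sqrt L$. The last term of (7.9) is at most $C\omega\log n$. Therefore
$$R(T)\le(1-3\epsilon)^{-1/2}\Big(\sqrt{\frac{1+\epsilon}{1-\epsilon}}+\frac C{\sqrt{\log n}}\Big)\mathcal R(W,h)+C\omega\log^3n.$$
Take $\epsilon$ small and then $n$ large, and conclude with (2.1). ∎

## Appendix A. Proofs of technical results

### A.1 Proof of Lemma 2

On each box, let $\mathcal I^i$ be Lagrange interpolation in coordinate $i$, at $\lfloor\alpha_i\rfloor+1$ nodes in fixed relative positions. It is bounded in supremum norm and reproduces polynomials of degree $\lfloor\alpha_i\rfloor$. Taylor's formula gives $\|\varphi-\mathcal I^i\varphi\|_\infty\le CM^{-1/a}$. Set $\mathcal I_M=\mathcal I^1\cdots\mathcal I^{d_1}$ and use
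$$\mathrm{Id}-\mathcal I_M=\sum_i\mathcal I^1\cdots\mathcal I^{i-1}(\mathrm{Id}-\mathcal I^i).$$
The proof on $B$ is identical. ∎

### A.2 Proof of Lemma 3

We take medians along a net of directions, as in robust mean estimation (see Lugosi and Mendelson, 2019).

Let $\|\varphi\|=1$. The regression function $r(u)=\langle\varphi,f(u,\cdot)\rangle$ satisfies $(H_1)$ in $u$, and $\mathbb E[\varphi(Y)^2\mid X]\le L$. We first show that $m$ observations suffice to estimate $r(x)$ within $Cm^{-1/(2+a)}$, with probability at least $7/8$. For bounded $m$, the estimate $0$ works.

For larger $m$, take $M=\lceil m^{a/(2+a)}\rceil$ and a box $Q\ni x$ of the $M$-partition. Let $P$ be the vector of rescaled monomials on $Q$, extended by zero. The matrix $\frac Mm\sum_iP(X_i)P(X_i)^\top$ has expectation at least $c\,\mathrm{Id}$, and its entries have variance $O(M/m)$. The vector
$$\frac Mm\sum_iP(X_i)\big(\varphi(Y_i)-\mathcal I_Mr(X_i)\big)$$
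has second moment $O(M^{-2/a}+M/m)$. Chebyshev's inequality and Lemma 2 show that the least squares polynomial fit on $Q$, evaluated at $x$, has the required accuracy.

Now let $J=\lceil32N\rceil$. If $J>k$, take $T=0$. Otherwise form $J$ disjoint blocks, each of size the integer part of $k/J$, and let $\hat\ell(\varphi)$ be the median of the block estimates. By Hoeffding's inequality,
$$\mathbb P\big(|\hat\ell(\varphi)-\langle\varphi,f_x\rangle|>\eta\big)\le e^{-J/4},\qquad\eta=C(N/k)^{1/(2+a)}.$$
For each pair $S,S'$ of the given spaces, choose a $1/2$-net of the unit sphere of $S+S'$, of size at most $5^{2N}$. The union $\Phi$ of these nets has at most $e^{6N}$ elements. So, with probability at least $1-e^{-2N}$, the closed convex set
$$\big\{g:\ \|g\|\le\sqrt L,\ \ |\langle\varphi,g\rangle-\hat\ell(\varphi)|\le\eta\ \text{ for all }\varphi\in\Phi\big\}$$
contains $f_x$. Let $\bar g$ be its element of smallest norm, or $0$ if it is empty. Let $T$ be a point of $\mathcal S$ closest to $\bar g$. It is an orthogonal projection of $\bar g$, so $\|T\|\le\sqrt L$.

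On the event above, $|\langle\varphi,\bar g-f_x\rangle|\le2\eta$ on $\Phi$. Hence this quantity is at most $4\eta$ on the unit sphere of every $S+S'$. For $s\in\mathcal S$, the inequality $\|T-\bar g\|\le\|s-\bar g\|$ gives
$$\|T-f_x\|^2-\|s-f_x\|^2\le2\langle T-s,\bar g-f_x\rangle\le8\eta\big(\|T-f_x\|+\|s-f_x\|\big).$$
Thus $\|T-f_x\|\le\operatorname{dist}(f_x,\mathcal S)+8\eta$. The complementary event adds at most $2\sqrt Le^{-N}\le C/k$ to the risk. ∎

### A.3 Proof of Lemma 4

Put $\xi_j=\hat f^{(j)}_{v,h}-g$, $s^2=\|v\|_X^2\|K_h\|^2/k$ and $\zeta^2=\beta z/k$. Then $\mathbb E\|\xi_j\|^2\le s^2$ and $\|g\|_\infty\le L\|K\|_1\le\lambda$.

For bounded $\varphi\in\mathbb L_2$, the quantity $\langle\varphi,\xi_j\rangle$ is a centered empirical mean of the variables
$$v(X_i)\int\varphi(y)K_h(y-Y_i)\,dy.$$
They are bounded by $\beta\|K\|_1\|\varphi\|_\infty$. Since $\mathbb Ev(X)^2\le\beta$, their second moment is at most $\beta L\|K\|_1^2\|\varphi\|^2$.

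Let $S=C'(s+\sqrt\lambda\,\zeta)$, with $C'$ large. Apply Lemma 1 to a countable dense subset of the class below. With probability at least $1-e^{-z}$,
$$\sup_{\|\varphi\|\le S,\ \|\varphi\|_\infty\le\lambda}|\langle\varphi,\xi_1\rangle|\le2Ss+C(S\zeta+\lambda\zeta^2)\le S^2.\tag{A.1}$$
For $\varphi_0=[\xi_1]_\lambda$ we have
$$\langle\varphi_0,\xi_1\rangle=\|\varphi_0\|^2+\lambda\|\xi_1-\varphi_0\|_1.$$
If $\|\varphi_0\|>S$, the function $S\varphi_0/\|\varphi_0\|$ would violate (A.1). So $\|\varphi_0\|\le S$, and (A.1) then gives $\|\xi_1-\varphi_0\|_1\le S^2/\lambda$.

Let $\varphi_1=[g+\xi_1]_{2\lambda}$. Pointwise,
$$|\varphi_1-g|\le\min(|\xi_1|,3\lambda)\le3|\varphi_0|,\qquad|\varphi_1-g-\xi_1|\le|\xi_1-\varphi_0|.$$
In particular $\|\varphi_1\|\le\|g\|+3S$. Now decompose
$$\hat q(v)-\|g\|^2=\langle g,\xi_1\rangle+\langle g,\varphi_1-g-\xi_1\rangle+\langle\varphi_1,\xi_2\rangle.$$
The middle term is at most $L\|K\|_1S^2/\lambda$ in absolute value. Apply Bernstein's inequality to the first term, and to the third conditionally on the first sample. With total probability at least $1-5e^{-z}$,
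$$|\hat q(v)-\|g\|^2|\le C\big(\zeta\|g\|+\zeta S+S^2/\lambda+\lambda\zeta^2\big)\le\tfrac12\|g\|^2+C\big(s^2/\lambda+\lambda\zeta^2\big).\qquad∎$$

### A.4 Proof of Lemma 5

The argument is Maurey's empirical method (Pisier, 1981). The exponent is the classical one for convex hulls (Ball and Pajor, 1990).

Let $k=\lceil\eta^{-\gamma}\rceil$. By Lemma 2, there is a space $Z$ of dimension $O(k)$ within distance $Ck^{-1/\nu}$ of every $f(u,\cdot)$. If $\nu=b$, take piecewise polynomials in $y$. If $\nu=a$, take the span of the $f(u',\cdot)$, where $u'$ runs over the interpolation nodes.

Let $P_Z$ be the projection onto $Z$, and put $r_u=(\mathrm{Id}-P_Z)f(u,\cdot)$. The functions $P_Zf_v$ lie in the ball of radius $\sqrt L$ of $Z$, which has an $\eta$-net of size $(C/\eta)^{Ck}$.

The remainder $(\mathrm{Id}-P_Z)f_v=\mathbb E[v(X)r_X]$ is the mean of a random element of $\{0\}\cup\{\pm r_u:u\in V\}$. The average of $k$ independent copies has root mean square error at most $Ck^{-1/\nu-1/2}\le C\eta$. Some realization therefore has this accuracy.

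The map $u\mapsto r_u$ is uniformly Hölder. At an extra cost $C\eta$, we may thus move the $k$ points $u$ to a fixed grid with $\eta^{-C}$ points. There are at most $(3\eta^{-C})^k$ resulting averages. Combining the two nets and rescaling $\eta$ by a constant proves the lemma. ∎
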